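# The Price of Non-informative Censoring in High-dimensional Cox Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the classical theory of Cox regression, censoring may depend on the covariates in an unknown way at no cost. We show that when $p/n\to\delta>0$ it can cost the root-$n$ rate, and we determine the cost exactly. The covariates are standard Gaussian. Censoring is conditionally independent of the survival time, and its dependence on the covariates is unknown but arbitrarily weak. The main results are: (i) above a threshold $\delta^*$, no valid test of a coefficient has nontrivial worst-case power at the root-$n$ scale; (ii) below $\delta^*$, the optimal length of confidence intervals is given by a one-subject variational problem, and a message passing estimator attains it for all but a vanishing fraction of the coefficients; (iii) the threshold is finite as soon as subjects can drop out early, with a bound that does not depend on how rare dropout is.

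**Keywords:** Approximate Message Passing, Covariate-dependent Censoring, Cox Regression, Efficiency Bound, Phase Transition.

## 1 Introduction

### 1.1 Background

The model of Cox (1972) gives a subject with covariates $X\in\mathbb R^p$ the hazard $\lambda_0(t)\exp(X^\top\beta)$. The survival time $T$ is usually censored by a time $C$. The standard assumption, called non-informative censoring, is that $C$ and $T$ are independent given $X$, and that the law of $C$ given $X$ is a free nuisance parameter.

For fixed $p$ this nuisance is harmless. The maximum partial likelihood estimator (MPLE) is asymptotically normal without a model for censoring (Andersen and Gill, 1982), and knowing the censoring mechanism would not improve the efficiency bound (Begun et al., 1983). This matters in practice, because the reasons why patients leave a study are seldom understood.

### 1.2 Motivation

Ye, Zhang and Zhou (2022) studied the MPLE for Gaussian covariates when $p/n\to\delta>0$. They found a phase transition for its existence and derived a corrected Wald test. Their distribution theory takes censoring to be independent of the covariates. In a remark, they extend the existence result to censoring that depends on a few linear combinations of them. Two questions remain.

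- **(A)** When $p$ is proportional to $n$, is root-$n$ inference still possible under non-informative censoring alone?
- **(B)** When it is, what replaces the classical efficiency bound, and which estimator attains it?

### 1.3 Prior works and our contribution

Inference in the Cox model with many covariates is available under sparsity (Fang et al., 2017; Yu et al., 2021) or when $p$ grows slowly (Xia et al., 2021). General bias corrections relax such growth conditions but require $p=o(n)$ (Lin et al., 2024; Chang and Kuchibhotla, 2026).

Work on the proportional regime follows Sur and Candès (2019). Massa et al. (2023) and Massa and Coolen (2024) analyze censored Cox regression by the replica method, and the latter also propose a message passing algorithm. For single-index models, Barbier et al. (2019) and Sáenz and Sur (2026) describe the Bayes posterior, while Bellec (2022) and Chen et al. (2024) construct confidence intervals. In these works the response depends on $X$ only through $X^\top\beta$. Covariate-dependent censoring destroys that structure.

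Two papers on missing data are close in spirit. Robins and Ritov (1997) showed that an ignorable mechanism cannot be ignored when the outcome model is nonparametric. Celentano and Wainwright (2023) estimate a mean in the proportional regime, using a linear outcome model and a generalized linear model for missingness. Here the regression model is correct, the covariate law is known, and censoring is not modelled. To our knowledge, no earlier work gives a threshold or an efficiency bound for this problem.

Our results are as follows.

1. There is a threshold $\delta^*$ above which root-$n$ inference is impossible by any method. This holds even if the baseline hazard is known and the censoring law is known up to a factor $1\pm\epsilon$, for any $\epsilon>0$ (Theorem 3.1).
2. Below $\delta^*$ we find the optimal length of confidence intervals as $\epsilon\to0$. The matching estimator runs in polynomial time and allows the baseline hazard and the signal strength to vary as well (Theorem 4.2 and Corollary 4.3).
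3. The threshold is bounded in terms of the mean cumulative hazard at the end of the study alone (Theorem 3.2). With a guaranteed minimum follow-up, root-$n$ tests exist in every dimension. Any positive rate of early dropout removes this possibility.

### 1.4 Technical tools

The lower bound uses a censoring mechanism built from a hierarchy of hidden directions. Each level imitates the effect of a coefficient on the statistics that survived the previous level. We analyze it by the cavity method, with log-concavity controlling posterior fluctuations as in Barbier et al. (2022) and Sáenz and Sur (2026).

The estimator uses approximate message passing (AMP), which gives each subject a copy of $X^\top\beta$ with Gaussian error. We apply to this copy the corrected and conditional scores of the measurement error literature (Nakamura, 1992; Tsiatis and Davidian, 2001), and prove that they exhaust the available information. The projection that defines this information is related to functional differencing in panel models (Bonhomme, 2012).

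Section 2 sets up the problem. Section 3 describes the phase transition, Section 4 constructs the estimator, and Section 5 concludes. The proofs are in the Supplementary Material.

## 2 Preliminaries

### 2.1 Basic setup

We observe $n$ independent copies of $(X,O)$, where $O=(Y,\Delta)$, $Y=T\wedge C$ and $\Delta=\mathbf 1\{T\le C\}$. Write $R(t)=\mathbf 1\{Y\ge t\}$ and $N(t)=\Delta\mathbf 1\{Y\le t\}$.

We fix a *reference model*. It consists of a signal strength $\kappa>0$, a baseline hazard, and a law $G$ for a censoring time independent of $X$. Time is measured on the scale of the reference cumulative hazard, so the reference baseline hazard equals one. Throughout we assume:

- **A1.** $X\sim N(0,\mathbf I_p)$ and $p/n\to\delta\in(0,\infty)$.
- **A2.** The right endpoint $\tau$ of $G$ is positive and finite. For some $k_0$, $G([0,c])\ge c^{k_0}$ for all small $c>0$.

An example is a study that ends at time $\tau$, in which an arbitrarily small fraction of subjects drop out at uniformly distributed times.

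For $0<\epsilon\le 1/3$, let $\mathcal P_n(\epsilon)$ consist of the laws under which $T$ and $C$ are independent given $X$, the hazard of $T$ is $\lambda_0(t)e^{X^\top\beta}$, and
$$
P(C\in dc\mid X=x)=q(x,c)\,G(dc),\qquad |q-1|\le\epsilon,\quad |\lambda_0-1|\le\epsilon,\quad \big|\|\beta\|-\kappa\big|\le\epsilon .
$$
The function $q$ is otherwise arbitrary.

Fix $\alpha\in(0,1)$. We call a half-length $\ell$ *attainable* over $\mathcal P_n(\epsilon)$ if some estimators, possibly randomized, satisfy
$$
\sup_{P\in\mathcal P_n(\epsilon)}\frac1p\sum_{j=1}^p\Big[1-\alpha-P\big\{\sqrt p\,|\hat\beta_j-\beta_j|\le\ell\big\}\Big]_+\longrightarrow0. \tag{1}
$$
Thus all but $o(p)$ of the intervals must have the right coverage individually. Overcoverage of one coefficient cannot compensate for undercoverage of another.

We write $\Phi$ for the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

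### 2.2 Two cases in which the dimension is no obstacle

Suppose that $C$ is independent of $X$, and put $D=\Delta$. Alternatively, suppose that $C\ge c_0>0$ with arbitrary dependence on $X$, and put $D=\mathbf 1\{T\le c_0\}$. In both cases $D$ is observed, and $E[D\mid X]=\mu(X^\top\beta)$ for an increasing function $\mu$.

The statistic $\sum_iX_{i1}D_i/(\sum_iD_i)^{1/2}$ is then standard normal when $\beta_1=0$. By Stein's identity, $E[X_{i1}D_i]=\beta_1E\mu'(X^\top\beta)$. So the test has power against $\beta_1\asymp n^{-1/2}$, however large $p$ is. This identity underlies the method of Chen et al. (2024).

Each class $\mathcal P_n(\epsilon)$ is a small enlargement of the first case. When dropout is rare, it is also close to the second.

## 3 Existence of Root-$n$ Inference

### 3.1 Phase transition boundary

The boundary is defined through a *scalar experiment* with one subject. Let $\eta\sim N(0,\kappa^2)$ and $C\sim G$ be independent, and let $T$ be exponential with rate $e^\eta$. The score for $\eta$ is
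$$S=\Delta-Ye^\eta,\qquad ES^2=\pi_0:=P(\Delta=1).$$
For $0<s<\rho$ and independent standard normal $Z_1,Z_2$, put
$$u=\eta+Z_1/\sqrt s,\qquad r=\eta+Z_2/\sqrt{\rho-s}.$$
These represent what the other subjects reveal about $\eta$. The measurement $u$ remains unbiased under every censoring mechanism. The measurement $r$ cannot be trusted in this way.

Let $\mathcal U$ be the closed space of square-integrable $\psi(O,u,r)$ such that
$$E[\psi\mid\eta,r,C]\ \text{ does not depend on } C.\tag{2}$$
Define
$$
I(s,\rho)=\sup_{\psi\in\mathcal U\setminus\{0\}}\frac{(E\psi S)^2}{E\psi^2},\qquad J(\rho)=E\big(E[S\mid O,u,r]\big)^2 .
$$
By sufficiency, $J$ depends only on $\rho$, and $I\le J\le\pi_0$. Finally, with $\sup\emptyset=0$, let
$$
s_*(\delta)=\sup\big\{s:\ I(s,\rho)>\delta s\text{ and }J(\rho)>\delta\rho\text{ for some }\rho>s\big\},
$$
$$
\delta^*=\sup_{0<s<\rho}\min\Big\{\frac{I(s,\rho)}s,\frac{J(\rho)}\rho\Big\}.
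$$
The function $s_*$ is nonincreasing, and it is positive exactly when $\delta<\delta^*$. We write $s_*(\delta-)$ for its left limit.

**Theorem 3.1.** *Under A1 and A2, the following hold for every $\epsilon>0$.*

*(i) Let $\phi_n$ be tests of $\beta_1=0$ with asymptotic level $\alpha$ uniformly over $\mathcal P_n(\epsilon)$. For every real $b$,*
$$
\limsup_{n\to\infty}\ \inf_{P\in\mathcal P_n(\epsilon):\ \beta_1=b/\sqrt p}E_P\phi_n\le\Phi\big(|b|\sqrt{s_*(\delta-)}-z_\alpha\big).
$$

*(ii) Every attainable half-length satisfies $\ell\sqrt{s_*(\delta-)}\ge z_{\alpha/2}$.*

*In particular, if $\delta>\delta^*$, the power in (i) is at most $\alpha$ for every $b$, and no finite $\ell$ is attainable. All statements remain true if it is known that $\lambda_0\equiv1$.*

**Remark 3.1.** The equation $J(\rho)=\delta\rho$ is the usual Bayes fixed point equation for a single-index model (Barbier et al., 2019). It has a positive solution for every $\delta$. The phase transition comes entirely from the constraint (2).

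### 3.2 Locating the boundary

Let $\bar\Lambda=\tau e^{\kappa^2/2}$ be the mean cumulative hazard at the end of the study.

**Theorem 3.2.** *There is an absolute constant $L$ such that, for every reference model satisfying A2,*
$$
\max\Big\{0.23\,\pi_0,\ \frac{\pi_0}2\log\Big(1+\frac{\pi_0}{\tau^2e^{2\kappa^2}}\Big)\Big\}\ \le\ \delta^*\ \le\ L\,\bar\Lambda\log\big(e+1/\bar\Lambda\big).
$$
*Moreover, $s_*(\delta^*-)>0$, and $\delta s_*(\delta)\to\pi_0$ as $\delta\to0$.*

The upper bound involves $G$ only through $\tau$. So the threshold stays bounded as the dropout probability tends to zero, although there is no threshold when that probability equals zero.

Five events per variable always place a study below the threshold. For rare events, with $\kappa$ fixed and $\pi_0\asymp\tau\to0$, the two bounds give $\delta^*\asymp\pi_0\log(1/\pi_0)$. Root-$n$ inference can therefore fail when $p$ is a small fraction of $n$.

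The quantity $\delta s_*(\delta)$ is the information per subject. It starts from the classical value $\pi_0$ for a typical coefficient, and it falls to zero by a jump at $\delta^*$.

## 4 A New Efficiency Theory

### 4.1 Construction of the estimator

For $\sigma>0$, a function $g(u,r,t)$ and a cumulative hazard $\Lambda$, define
$$
\tilde g(u,r,t)=e^{u-\sigma^2/2}g(u-\sigma^2,r,t),\qquad
\psi_{g,\Lambda}=\Delta g(u,r,Y)-\int_0^Y\tilde g(u,r,t)\,d\Lambda(t).
$$
We write $\psi_g$ when $\Lambda(t)=t$. A Gaussian change of variable gives
$$E\,\tilde g(\eta+\sigma Z,r,t)=e^\eta\,E\,g(\eta+\sigma Z,r,t),\qquad Z\sim N(0,1). \tag{3}$$
Hence, if $u=X^\top\beta+\sigma Z$ with independent noise $Z$ and $\Lambda$ is the true baseline, then $E[\psi_{g,\Lambda}\mid X,r,C]=0$ under any censoring mechanism.

Call a function of $(O,u,r)$ *smooth* if it and all its derivatives in $(Y,u,r)$ are bounded. Let $E_\Gamma$ denote expectation in the scalar experiment when the noise in $(u,r)$ has diagonal covariance $\Gamma$. Vector-valued functions $f$ are written as rows. The next lemma supplies the tuning, which depends only on $s$, $\delta$ and the reference model.

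**Lemma 4.1.** *Let $0<s<s_*(\delta)$. There is a diagonal $\Gamma$ with $\Gamma_{11}=\sigma^2<1/s$ for which the following exist.*

*(a) Functions $g\in C_c^\infty(\mathbb R^2\times(0,\tau))$, $m\in C_c^\infty(\mathbb R^2)$ and a smooth $\varphi$ such that $f=(\psi_g+m,\varphi)$ satisfies*
$$E_\Gamma[fS]=(1,1),\qquad\delta E_\Gamma[f^\top f]\prec\Gamma.$$

*(b) Diagonal matrices $\Gamma_1,\dots,\Gamma_k=\Gamma$ and smooth $f^0,\dots,f^{k-1}$, with $f^0$ depending only on $O$, such that*
$$E_{\Gamma_j}[f^jS]=(1,1),\qquad \delta E_{\Gamma_j}[(f^j)^\top f^j]\prec\Gamma_{j+1}.$$

The algorithm keeps a matrix $B\in\mathbb R^{p\times2}$ and rows $V_i=(u_i,r_i)$, all initially zero. Let $\mathbb P_n$ average over $(X_i,O_i,V_i)$, and let $\nabla f$ have entries $\partial f_b/\partial V_a$. A *step* with function $f$ and target covariance $\Gamma^+$ is
$$
\begin{aligned}
B^+&=\mathbb P_n[Xf]-B\,\mathbb P_n[\nabla f]+\Xi\Big(\Gamma^+-\frac pn\mathbb P_n[f^\top f]\Big)^{1/2},\\
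V_i^+&=X_i^\top B^+-\frac pnf(O_i,V_i).
\end{aligned}\tag{4}
$$
Here $\Xi$ is a fresh $p\times2$ matrix of independent $N(0,1/p)$ entries. Its role is to hold the noise covariance at $\Gamma^+$.

We first run the warm-up steps $(f^j,\Gamma_{j+1})$ for $j<k$. We then repeat a *main step*. Put $\omega(u)=e^{-u^2/2}$ and $g_1(u,t)=u\,\omega(u)\chi_1(t)$, where $\chi_1\in C_c^\infty(0,\tau)$ is nonnegative and nonzero. Compute the Breslow-type estimator
$$
d\hat\Lambda(t)=\frac{\mathbb P_n[\omega(u)\,dN(t)]}{\mathbb P_n[R(t)\tilde\omega(u)]}
$$
and the scale factors
$$
a_1=-\frac{1+\gamma\,\mathbb P_n\psi_{g_1,\hat\Lambda}}{\mathbb P_n\partial_u\psi_{g,\hat\Lambda}},\qquad
a_2=\kappa\Big(\big\|\mathbb P_n[X\varphi]-B\,\mathbb P_n\nabla\varphi\big\|^2-\frac pn\mathbb P_n\varphi^2\Big)^{-1/2}.
$$
The constant $\gamma$ is specified in Section S4. Then apply (4) with $f=(a_1(\psi_{g,\hat\Lambda}+m),\,a_2\varphi)$ and $\Gamma^+=\Gamma$.

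Let $\hat\beta^t$ be the first column of $B$ after $t$ main steps. If any operation is undefined, set $\hat\beta^t=0$.

### 4.2 Asymptotic distributions

**Theorem 4.2.** *Assume A1 and A2, and let $0<s<s_*(\delta)$. There are $\epsilon>0$ and a slowly increasing sequence $t_n$ with the following property. Under any $P_n\in\mathcal P_n(\epsilon)$, the estimator $\hat\beta=\hat\beta^{t_n}$ can be coupled with $\mathbf Z\sim N(0,\mathbf I_p)$ so that*
$$
\big\|\hat\beta-\beta-\sigma\mathbf Z/\sqrt p\big\|\to^p0,\qquad \sigma^2<1/s.
$$

The estimator is centered at $\beta$ itself, and $\sigma$ is known. By concavity of $x\mapsto\min(1,x)$,
$$\frac1p\sum_jE\min\big\{1,|\sqrt p(\hat\beta_j-\beta_j)-\sigma Z_j|^2\big\}\to0$$
uniformly over the class. Hence $\ell=\sigma z_{\alpha/2}$ satisfies (1). Combining this with Theorem 3.1 answers question (B).

**Corollary 4.3.** *At every continuity point $\delta$ of $s_*$, and so for all but countably many $\delta$,*
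$$
\lim_{\epsilon\to0}\ \inf\{\ell:\ \ell\text{ is attainable over }\mathcal P_n(\epsilon)\}=\frac{z_{\alpha/2}}{\sqrt{s_*(\delta)}}.
$$
*The left side is finite for every $\delta<\delta^*$ and infinite for every $\delta>\delta^*$.*

## 5 Conclusion

In the proportional regime, non-informative censoring limits inference even when the covariate law is known. The limit takes the form of a phase transition that applies to every procedure.

The positive result has two restrictions. It is local: the estimator is tuned to a reference model, and its validity is proved in a fixed neighborhood of unspecified size. It also allows $o(p)$ exceptional coefficients, which may include one that strongly affects censoring. The lower bound is asymptotic and gives no useful estimate of the sample size at which it takes effect. We have not determined the best rate above $\delta^*$, or the threshold around strongly covariate-dependent censoring.

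---

# Supplementary Material

The letter $L$ denotes constants that may change from line to line.

## S1 Results used in the proofs

**State evolution** (Bayati and Montanari, 2011; Javanmard and Montanari, 2013). Let $\mathbf G$ be $n\times p$ with independent $N(0,1)$ entries and $p/n\to\delta$. Let $w_1,\dots,w_n\in\mathbb R^d$ be independent of $\mathbf G$, with empirical law converging, together with all moments, to the law of $W$. Let $f_t(w,h)\in\mathbb R^2$ be Lipschitz, with continuous gradient in $h\in\mathbb R^2$. Let $\Xi_t$ be as in (4), and let $A_t$ be fixed $2\times 2$ matrices. Starting from zero, set
$$
B_{t+1}=\tfrac1n\mathbf G^\top F_t-B_t\,\mathbb P_n\nabla_hf_t+\Xi_tA_t,\qquad H_{t+1}=\mathbf GB_{t+1}-\tfrac pnF_t,
$$
where $F_t$ has rows $f_t(w_i,H_{t,i})$. Then, in probability, $B_t^\top B_t\to\Gamma_t$, and the empirical law of $(w_i,H_{t,i})$ converges to that of $(W,Z_t)$. Here $Z_t\sim N(0,\Gamma_t)$ is independent of $W$, $\Gamma_0=0$, and
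$$\Gamma_{t+1}=\delta E[f_t(W,Z_t)^\top f_t(W,Z_t)]+A_t^\top A_t.$$

**The Gauss transform** (Bargmann, 1961). For complex $z$, put
$$\mathsf G_\sigma f(z)=(2\pi\sigma^2)^{-1/2}\int f(u)e^{-(u-z)^2/2\sigma^2}du.$$
Let $\zeta$ have density $e^{-|\zeta|^2}/\pi$ on $\mathbb C$. For each real $\eta$, $\mathsf G_\sigma$ is an isometry from $L^2(N(\eta,\sigma^2))$ onto the entire functions $F$ with $\|F\|^2=E|F(\eta+\sigma\zeta)|^2<\infty$. Such functions satisfy $|F(z)|\le\|F\|e^{|z-\eta|^2/2\sigma^2}$. By uniqueness of Laplace transforms, the inverse does not depend on $\eta$.

**Three further facts.**

- If a density $e^{-V}$ has $\nabla^2V\succeq a\mathbf I$, then $\operatorname{Var}f\le a^{-1}E\|\nabla f\|^2$ (Brascamp and Lieb, 1976).
- Any law $\mu$ can be coupled with $N(0,\mathbf I)$ at mean squared distance at most $2\,\mathrm{KL}(\mu\|N(0,\mathbf I))$ (Talagrand, 1996).
- In a scalar Gaussian channel with precision $\rho$ and posterior variance $v$, one has $\frac d{d\rho}Ev=-Ev^2$ (Guo et al., 2011).

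## S2 Analysis of the scalar experiment

**Lemma S1.** *$I$ is nondecreasing in each argument. $J$ is nondecreasing, $J(0):=E(E[S\mid O])^2$ is positive, and $J(\rho)/\rho$ is nonincreasing.*

*Proof.* If $\rho$ increases, the old $r$ is the new $r$ plus independent noise. Averaging $\psi$ over this noise preserves (2) and $E\psi S$, and does not increase $E\psi^2$.

If $s$ increases to $s'<\rho$, take independent measurements $u,u',r'$ with precisions $s$, $s'-s$ and $\rho-s'$. The old $r$ is the precision-weighted mean of $u'$ and $r'$. The new pair consists of the weighted mean of $u,u'$, together with $r'$. By (2), $E[\psi\mid\eta,r',C]$ is free of $C$. Now average $\psi$ over $u-u'$, which is independent of the new experiment.

Next, $J(0)>0$ because $E[S\Delta]=E\,\partial_\eta P(\Delta=1\mid\eta)>0$. Put $a=\rho+\kappa^{-2}$ and $v=\operatorname{Var}(\eta\mid O,u,r)$. Integration by parts gives
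$$E[S\mid O,u,r]=a\big(E[\eta\mid O,u,r]-E[\eta\mid u,r]\big),$$
so $J=a-a^2Ev$. The likelihood is log-concave in $\eta$, so $av\le1$. Therefore
$$0\le J'=E(1-av)^2\le E(1-av)=J/a\le J/\rho.\qquad\square$$

The next lemma shows that corrected scores and functions of $(u,r)$ contain all the information in $\mathcal U$.

**Lemma S2.** *Let $\psi\in\mathcal U$ in an experiment where $u$ has noise variance $\sigma_1^2$. Reduce this variance to $\sigma^2<\sigma_1^2$, leave $r$ unchanged, and let $\psi^\circ$ be the average of $\psi$ over the removed noise. Then $\psi^\circ$ is an $L^2$ limit of functions $\psi_g+m$ with $g\in C_c^\infty(\mathbb R^2\times(0,\tau))$ and $m\in C_c^\infty(\mathbb R^2)$.*

*Proof.* Let $\Psi=\mathsf G_{\sigma_1}\psi=\mathsf G_\sigma\psi^\circ$, where the transform acts on $u$. Put $z=\eta+\sigma\zeta$. Call $F(O,z,r)$ *tempered* if $E[|F|^2e^{k(|\eta|+|\zeta|)}]<\infty$ for every $k$.

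Suppress $r$. Write $A(z,t)$ and $B(z,t)$ for the values of $\Psi$ at $O=(t,1)$ and $O=(t,0)$, and put $\theta=e^z$ and $\theta_0=e^\eta$. For almost every $(r,c)$, the function
$$\int_0^c\theta e^{-\theta t}A(z,t)\,dt+e^{-\theta c}B(z,c)=:M(z) \tag{S1}$$
is entire. At real $z=\eta$ it equals $E[\psi\mid\eta,r,C=c]$. By (2) and analytic continuation, it does not depend on $c$.

*Reduction to tempered $\Psi$.* Multiplication by $e^{-az^2}$ preserves the fact that (S1) is free of $c$. Also $|e^{-az^2}|^2\le e^{-a\eta^2+2a|z-\eta|^2}$. So $e^{-az^2}\Psi$ is tempered when $0<2a<\sigma^{-2}-\sigma_1^{-2}$, and it converges to $\Psi$ in mean square as $a\to0$. We may thus assume that $\Psi$ is tempered.

*Reduction to $M=0$.* Let
$$N_c^2=\int_0^c\theta_0e^{-\theta_0t}|A(z,t)|^2dt+e^{-\theta_0c}|B(z,c)|^2,$$
the conditional mean of $|\Psi|^2$ given $(\eta,z,r,C=c)$. For $c\le(1+|\theta|+\theta_0)^{-1}$, (S1) gives $|M|\le L(1+|\theta|\theta_0^{-1/2})N_c$. Averaging over these $c$ and using A2,
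$$|M|^2\le Le^{L(|\eta|+|\zeta|)}\int N_c^2\,G(dc).$$
Hence $M$ is tempered. It is the transform of a square-integrable function of $(u,r)$, which can be approximated by some $m$. Subtracting $M$ from $\Psi$, we may assume $M=0$.

*Representation as a corrected score.* Define
$$H(z,t)=-\int_0^t\theta e^{\theta(t-t')}A(z,t')\,dt',\qquad F=A-H.$$
Then $\partial_tH=-\theta F$, $H(z,0)=0$, and $H(z,c)=B(z,c)$ by (S1). Consequently
$$\Psi=\Delta F(z,Y)-\int_0^Ye^zF(z,t)\,dt.$$
The function $\bar H=e^{-\theta_0t/2}H$ solves $\partial_t\bar H=(\theta-\theta_0/2)\bar H-\theta e^{-\theta_0t/2}A$. Integrate this equation forward from $0$ if $\operatorname{Re}\theta\le\theta_0/2$, and backward from $c$ otherwise. In both cases
$$\sup_{t\le c}|\bar H|\le\big(1+|\theta|\sqrt{\tau/\theta_0}\big)N_c.$$
The conditional mean of $\Delta|H(z,Y)|^2$ is $\theta_0\int_0^c|\bar H|^2dt$. Therefore $\Delta F(z,Y)$ is tempered.

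Let $g=\mathsf G_\sigma^{-1}F$. By (3), $\mathsf G_\sigma\tilde g=e^zF$, so $\Psi=\mathsf G_\sigma\psi_g$. The isometry and the identity $E\int_0^Yk(t)\,dt=E[\Delta e^{-\eta}k(Y)]$ give
$$\|g\|_*^2:=E[\Delta g(u,r,Y)^2]+E\int_0^Y\tilde g(u,r,t)^2dt<\infty.$$
This is the squared $L^2$ norm of a finite Borel measure on $\mathbb R^2\times(0,\tau)$, so $C_c^\infty$ is dense for it. Since $\|\psi_g\|_2\le(1+\sqrt\tau)\|g\|_*$, the lemma follows. $\square$

### Proof of Theorem 3.2

**Lower bounds.** The function $\psi=\Delta-Ye^{u-1/(2s)}$ belongs to $\mathcal U$. With $m_2=E(Ye^\eta)^2$, it gives
$$J(\rho)\ge I(s,\rho)\ge\frac{\pi_0^2}{\pi_0+m_2(e^{1/s}-1)}.$$
We have $m_2\le\tau^2e^{2\kappa^2}$. We also have $m_2\le2\pi_0$, because $\int_0^xte^{-t}dt\le1-e^{-x}$. Let $\rho\downarrow s$, and take $1/s=3/4$ or $1/s=\log(1+\pi_0/m_2)$. This proves the two lower bounds on $\delta^*$.

The same inequality shows that, for any $a<1$, $s_*(\delta)\ge a\pi_0/\delta$ when $\delta$ is small. Since $I\le\pi_0$, it follows that $\delta s_*(\delta)\to\pi_0$.

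**Upper bound.** Put $M=\tau e^\eta$. We claim that, for an absolute constant $L\ge e$,
$$I(s,\rho)\le E\min\{1,\ M,\ Le^{4M-1/(64s)}\}. \tag{S2}$$
By Lemma S2 and continuity of the right side in $s$, it suffices to bound $(E\psi S)^2/E\psi^2$ for $\psi=\psi_g+m$, with $\sigma^2=1/s$. We do so by finding $h$ orthogonal to all such $\psi$. The ratio is then at most $E(S-h)^2$.

Let $\varphi_0$ be infinitely differentiable on $[0,\infty)$ and zero near the origin. Define $\varphi_j$ for all integers $j$ by $\varphi_{j+1}=-\varphi_j'$ and $\varphi_j(0)=0$. Let $K$ be the integer nearest to $(u-\eta)/\sigma^2$. With $\theta_0=e^\eta$, put
$$h=e^{\theta_0Y}\varphi_{K+\Delta}(\theta_0Y).$$
Write $\psi=\Delta g(u,r,Y)+H(Y)$, where $H(t)=m-\int_0^t\tilde g$. Integration by parts gives
$$
\begin{aligned}
E[h\psi\mid\eta,u,r,C=c]&=\int_0^c\theta_0\varphi_{K+1}(\theta_0t)(g+H)\,dt+\varphi_K(\theta_0c)H(c)\\
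&=\int_0^c\big\{\theta_0\varphi_{K+1}(\theta_0t)\,g-\varphi_K(\theta_0t)\,\tilde g\big\}\,dt .
\end{aligned}
$$
Adding $\sigma^2$ to $u$ increases $K$ by one. So the last expression has mean zero over $u$ by (3), and $E[h\psi\mid\eta]=0$.

Now fix a Gevrey cutoff $\chi:[0,\infty)\to[0,1]$ that is zero near $0$, equals one on $[1,\infty)$, and has $|\chi^{(j)}|\le L^jj!^2$. Take
$$\varphi_0(t)=-te^{-t}\chi(t/\nu),\qquad\nu=e^{-\sigma^2/64}.$$
Suppose $\sigma\ge1$, and note that $P(K=j)\le e^{-\sigma^2j^2/8}$. We bound $E[(S-h)^2\mid\eta]$ in three parts.

- On $K=0$, we have $h=S$ unless $\theta_0Y\le\nu$, and in that case $|S-h|\le L\Delta+\nu$. The contribution is at most $L\nu$.
- On $K=j\ge1$, Leibniz's rule gives $|h|\le L^j(j+1)!^2\nu^{-2j}(1+\theta_0Y)$. The contribution is at most $\sum_{j\ge1}L^j(j+1)!^4e^{-\sigma^2j^2/16}\le L\nu$.
- On $K\le-1$, we have $|h|\le e^{2M}$, because $|\varphi_j(t)|\le t^{|j|}/|j|!$ for $j\le0$. The contribution is at most $Le^{4M}\nu$.

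Thus $E[(S-h)^2\mid\eta]\le Le^{4M}\nu$. For any value of $\eta$ we may instead use $h=0$, which gives $P(\Delta=1\mid\eta)\le1\wedge M$. This proves (S2). The case $\sigma<1$ is trivial.

Let $a=1\wedge M$ and $x_0=64\{4M+\log(L/a)\}$. The function $x\mapsto xa\min\{1,e^{-(x-x_0)/64}\}$ has maximum $ax_0\le LM\log(e+1/M)$. The last expression is concave in $M$, so (S2) and Jensen's inequality give the upper bound on $\delta^*$.

By dominated convergence, $\sup_\rho I(s,\rho)/s\to0$ as $s\to0$. So the values of $s$ in the definition of $s_*(\delta)$ are bounded away from zero for $\delta\ge\delta^*/2$. Hence $s_*(\delta^*-)>0$. $\square$

## S3 Proof of Theorem 3.1

### A least favorable censoring mechanism

Set $s_1=2/\delta$, $\rho_1=3/\delta$, and
$$s_{t+1}=I(s_t,\rho_t)/\delta+2^{-t},\qquad\rho_{t+1}=J(\rho_t)/\delta+2^{1-t}.$$
Let $\bar s\le\bar\rho$ be the upper limits of these sequences. We first show that $\bar s\le s_*(\delta-)$.

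Suppose $\bar s>0$ and $\delta'<\delta$. Choose $s<\rho$ with $\bar s<s<\bar s\delta/\delta'$ and $\bar\rho<\rho<\bar\rho\delta/\delta'$. By Lemma S1, $I(s,\rho)\ge\delta\bar s>\delta's$ and $J(\rho)\ge\delta\bar\rho>\delta'\rho$. Hence $\bar s\le s_*(\delta')$, as claimed. It therefore suffices to prove the theorem with $s_K$ in place of $s_*(\delta-)$, for each fixed $K$.

Fix $\nu>0$, small in terms of $K$, $\delta$ and $\epsilon$. We choose functions $w_t$ and numbers $d_t>0$ in the order $w_1,d_1,w_2,d_2,\dots$, starting from $w_1=0$.

Suppose that $d_t^2<1/(\rho_t-s_t)$ has been chosen. Realize the scalar experiment at $(s_t,\rho_t)$ as
$$u=\eta+Z_1/\sqrt{s_t},\qquad r=\eta-h_t+Z', \tag{S3}$$
where $h_t\sim N(0,d_t^2)$ and $Z'\sim N(0,(\rho_t-s_t)^{-1}-d_t^2)$ are independent of each other and of the other variables. Consider the functions
$$E[w(\eta,h_t,C)\mid O,u,r],\qquad\int w(\eta,h,c)\,G(dc)=0,$$
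where $w$ and all its derivatives in $(\eta,h)$ are bounded.

A function $\psi(O,u,r)$ is orthogonal to all of them exactly when $E[\psi\mid\eta,h_t,C]$ is free of $C$. This is equivalent to (2). Indeed, $(h_t,r-\eta)$ is a correlated Gaussian pair independent of $(\eta,C,T,u)$, and conditional expectation from one member of such a pair to the other is injective, by Hermite expansion. So these functions are dense in $\mathcal U^\perp$.

Let $m_0=E[S\mid O,u,r]$, and let $m_1$ be its projection on $\mathcal U$. Then $\|m_1\|^2=I$ and $\|m_0-m_1\|^2=J-I$, both evaluated at $(s_t,\rho_t)$. Choose $w_{t+1}$ with
$$\big\|E[w_{t+1}\mid O,u,r]+m_0-m_1\big\|_2\le\nu. \tag{S4}$$

For $v=(\eta,h_1,\dots,h_K)$, define
$$q(v,c)=1+\sum_{t=2}^K\sqrt{d_t}\,\sin\big(h_t/\sqrt{d_t}\big)\,w_t(\eta,h_{t-1},c).$$
Then $\int q\,dG=1$. Let $D=\operatorname{diag}(\kappa^2,d_1^2,\dots,d_K^2)$, and let $E_0$ refer to independent $v\sim N(0,D)$ and $C\sim G$. Each $d_t$ is chosen after $w_t$. So we can take it small enough that
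$$
|q-1|\le\nu,\quad|\partial_\eta q|\le\nu,\quad\|D^{1/2}\nabla^2q\,D^{1/2}\|\le\nu,\quad E_0(\partial_{h_t}q-w_t)^2\le\nu^2\ \ (1\le t\le K). \tag{S5}
$$

### The mixture model

Let $\Theta\in\mathbb R^{p\times(K+1)}$ have independent $N(0,D)$ rows. Put $v_i=\Theta^\top X_i/\sqrt N$, where in this section $N$ is a scale with $N/p\to1$. Draw $C_i$ from $q(v_i,c)G(dc)$, and independently draw $T_i$ with rate $e^{\eta_i}$. Call this the *mixture model* $(n,p,N)$.

For $N=p$, the law of a subject given $\Theta$ is a Cox model in which $\sqrt p\,\beta$ is the first column of $\Theta$. It lies in $\mathcal P_n(\epsilon)$ with probability tending to one, and this remains so when one row of $\Theta$ is fixed.

The log-likelihood of one outcome is
$$l(v,O)=\Delta\eta-Ye^\eta+\log\bar q(v,O),\qquad\bar q=E_0[q\mid v,O].$$
Here $\bar q$ averages $q(v,\cdot)$ against a law that depends only on $O$. Hence the first three derivatives of $l$ are bounded by $L(1+e^\eta)$, and $D^{1/2}\nabla^2l\,D^{1/2}\preceq2\nu\mathbf I$. Every fixed moment of $e^{\eta_i}$ is bounded for large $n$.

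Write $\langle\cdot\rangle$ for the posterior mean given the data. Let $\mathbf S$ have rows $\nabla l(v_i,O_i)$, and put $\mathbf M=\langle\mathbf S\rangle/\sqrt N$.

**Lemma S3.** *Fix $k$ and $\theta=(\theta_1,\dots,\theta_k)$. Let $P_\theta$ be the law of the data given that these are the first $k$ rows of $\Theta$. Define $\tilde P_\theta$ by drawing the outcomes and the last $p-k$ covariate columns from the mixture model $(n,p-k,N)$, with matrix $\mathbf M'$, and then drawing the first $k$ columns independently from $N(\mathbf M'\theta_a,\mathbf I_n)$. Then $\|P_\theta-\tilde P_\theta\|_{TV}\to0$.*

*Proof.* Work under $\theta=0$. The first $k$ columns, stacked as $z\in\mathbb R^{nk}$, are then independent of everything else. Let $\xi$ stack the vectors $\mathbf S\theta_a/\sqrt N$.

Given the other rows of $\Theta$, the parameter $\theta$ adds $N^{-1/2}\sum_az_{ia}\theta_a$ to $v_i$. A third-order Taylor expansion, the identity $E[\nabla^2l+\nabla l\nabla l^\top\mid v]=0$ and Chebyshev's inequality show that the log-likelihood ratio is
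$$\xi^\top z-\|\xi\|^2/2+o_p(1).$$
Both the likelihood ratio and $\exp(\xi^\top z-\|\xi\|^2/2)$ have mean one. The latter is uniformly integrable, since $\xi$ is independent of $z$ and $E\|\xi\|^2\le L$. So their difference tends to zero in $L^1$. After taking posterior means, it remains to compare the mixture $\langle N(\xi,\mathbf I)\rangle$ with $N(\langle\xi\rangle,\mathbf I)$.

The design matrix satisfies $\|\mathbf X\|^2/N\le2(1+\delta^{-1/2})^2$ with probability tending to one. On this event, for small $\nu$, the posterior of $\Theta D^{-1/2}$ is strongly log-concave with constant $1/2$. The Brascamp–Lieb inequality then bounds the posterior covariance $\Sigma$ of $\xi$:
$$\|\Sigma\|_{op}\le\frac LN\Big\langle1+\max_ie^{2\eta_i}\Big\rangle=O_p(n^{-1/2}).$$
Since $E\operatorname{tr}\Sigma\le L$, we get $\operatorname{tr}\Sigma^2\to^p0$.

Put $\bar\xi=\xi-\langle\xi\rangle$, and replace $\bar\xi$ by zero when $\|\bar\xi\|>A$. This costs at most $L/A^2$ in expected total variation. With superscripts denoting independent posterior draws, the chi-square divergence of the truncated mixture from $N(\langle\xi\rangle,\mathbf I)$ is
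$$\big\langle e^{\bar\xi^1\cdot\bar\xi^2}\big\rangle-1\le e^{A^2}\big\langle|\bar\xi^1\cdot\bar\xi^2|\big\rangle\le e^{A^2}(\operatorname{tr}\Sigma^2)^{1/2}\to^p0.$$
Letting $A\to\infty$ completes the proof. $\square$

Let $e_0,\dots,e_K$ be the coordinate vectors of $v$.

**Lemma S4.** *For $1\le t\le K$ and any sequence of mixture models with $p/n\to\delta$ and $N/p\to1$, with probability tending to one,*
$$\|\mathbf M(ae_0+be_t)\|^2\le s_ta^2+(\rho_t-s_t)(a-b)^2\quad\text{for all }a,b. \tag{S6}$$

*Proof.* Assume (S6) at level $t$. Fix $a,b$ with $a^2+b^2=1$, and put
$$e=ae_0+be_{t+1},\qquad f(v,O)=e^\top\nabla l(v,O),\qquad f_i=f(v_i,O_i).$$
For even $k$, Jensen's inequality and exchangeability give
$$
E\Big(\frac1n\sum_i\langle f_i\rangle^2\Big)^k\le E\Big\langle\Big(\frac1n\sum_if_i^1f_i^2\Big)^k\Big\rangle=E\langle f_1\cdots f_k\rangle^2+O(1/n). \tag{S7}
$$

To bound the right side, we use the fact that $E(E[W\mid\mathcal D])^2$ is continuous in total variation when $W$ has bounded fourth moment. For bounded $W$, this follows by writing it as the supremum of $E[2Wg-g^2]$ over $\mathcal D$-measurable $g$ with the same bound. The general case follows by truncation.

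Rotate all covariate vectors and $\Theta$ so that the Gram–Schmidt basis of $X_1,\dots,X_k$ becomes the first $k$ coordinate vectors. Given $X_1,\dots,X_k$, this preserves the joint law of $\Theta$ and the other subjects. After the rotation, for $i\le k$,
$$v_i=\sum_{j\le k}A_{ij}\theta_j,\qquad A\to^p\mathbf I_k,$$
where $\theta_j$ are the first rows of $\Theta$. At a cost of $o(1)$, we may replace $v_i$ by $\theta_i$, both in $f_i$ and in the law of $O_i$. By Lemma S3 and dominated convergence in $\theta$, we may also replace the law of the other subjects by $\tilde P_\theta$.

Now the pairs $(\theta_i,O_i)$, $i\le k$, are independent. The other subjects provide an independent matrix $\mathbf M'$ and observations $N(\mathbf M'\theta_i,\mathbf I)$. Revealing more information can only increase the right side of (S7), so we reveal all coordinates of $\theta_i$ other than $(\eta,h_t)$. Denote them by $h_{-t}$.

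By (S6) for $\mathbf M'$, the information matrix of the remaining Gaussian observation about $(\eta,h_t)$ is dominated by that of (S3). So that observation can be simulated from $(u,r)$ and $h_{-t}$. Therefore
$$\limsup E\langle f_1\cdots f_k\rangle^2\le Q^k,\qquad Q=E_q\big(E_q[f\mid\mathcal D]\big)^2,$$
where $\mathcal D=(O,u,r,h_{-t})$ and $E_q[\,\cdot\,]=E_0[q\,\cdot\,]$. As $k$ is arbitrary, (S7) yields
$$\|\mathbf Me\|^2\le Q/\delta+o_p(1).$$

We have $f\bar q=E_0[aSq+e^\top\nabla q\mid v,O]$. Bayes' formula and (S5) give
$$
Q\le\frac1{1-\nu}\Big(\big\|E_0[aS+bw_{t+1}\mid\mathcal D]\big\|_2+3\nu\Big)^2.
$$
Under $E_0$, the variables $h_{-t}$ are independent of all the others. By (S4), the conditional mean above is within $\nu$ of $am_1+(a-b)(m_0-m_1)$. Hence, with an absolute constant $L$,
$$Q\le a^2I+(a-b)^2(J-I)+L\nu.$$
The terms $2^{-t}$ in the recursion absorb $L\nu/\delta$ with room to spare. A quadratic form is controlled by its values on a fine finite net of the unit circle, so (S6) follows at level $t+1$.

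For $t=1$, take $e=ae_0+be_1$ and use the same argument with all of $\theta_i$ revealed. Then $Q=E_qf^2\le a^2+L\nu$, which suffices. $\square$

### Completion of the proof

Take $N=p$ and $e=e_0+e_K$. Lemma S4 gives $\|\mathbf M'e\|^2\le s_K$ with probability tending to one. Apply Lemma S3 with $k=1$. Along any line $\theta+be$, the data can then be simulated from a single observation $N(b,1/s_K)$, up to $o(1)$ in total variation for each $b$.

For (i), compare $\theta=0$ with $\theta=be$. These give $\beta_1=0$ and $\beta_1=b/\sqrt p$, and the Neyman–Pearson lemma gives the bound.

For (ii), integrate (1) over $\Theta$. Some coordinate, which by symmetry we label as the first, satisfies
$$\int\big[1-\alpha-P_\theta\{\sqrt p\,|\hat\beta_1-\beta_1|\le\ell\}\big]_+\,N(0,D)(d\theta)\to0.$$
So its coverage is at least $1-\alpha-o(1)$ under any fixed absolutely continuous law of $\theta$.

Take $\theta=\theta'+be$, with independent $\theta'\sim N(0,D)$ and $b\sim N(0,A^2)$, and reveal $\theta'$. In the dominating experiment, the posterior of $b$ is normal with precision $s_K+A^{-2}$. Therefore
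$$1-\alpha\le2\Phi\big(\ell\sqrt{s_K+A^{-2}}\big)-1.$$
Let $A\to\infty$ and then $K\to\infty$. $\square$

## S4 Analysis of the estimator

### Proof of Lemma 4.1

Choose $s<s'<\rho$ with $I=I(s',\rho)>\delta s'$ and $J=J(\rho)>\delta\rho$. Let $m_0=E[S\mid O,u,r]$, and let $m_1$ be its projection on $\mathcal U$. Put
$$c=J/\delta-s'>\rho-s',\qquad \psi=m_1/I,\qquad\varphi=(m_0-\delta s'\psi)/(\delta c).$$
Then $f=(\psi,\varphi)$ has $E[fS]=(1,1)$, and direct computation gives
$$
\operatorname{diag}\Big(\frac1{s'},\frac1c\Big)-\delta E[f^\top f]=\Big(\frac1{s'}-\frac\delta I\Big)(1,-s'/c)^\top(1,-s'/c).
$$
Hence $\delta E[f^\top f]\prec\operatorname{diag}(1/s',1/(\rho-s'))$.

Decrease the first diagonal entry slightly to obtain $\Gamma$, and average $f$ over the removed noise. This preserves $E[fS]$ and does not increase $E[f^\top f]$. Approximate $\psi$ by Lemma S2, approximate $\varphi$ by a smooth function, and renormalize. This proves (a).

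Now let $\rho=\operatorname{tr}\Gamma^{-1}$, which still satisfies $J(\rho)>\delta\rho$. By Lemma S1 there is a finite sequence $0=\rho_0<\dots<\rho_k=\rho$ with $\delta\rho_{j+1}<J(\rho_j)$. Put $\Gamma_j=(\rho/\rho_j)\Gamma$ for $j\ge1$.

Let $\varphi^j$ be a normalized smooth approximation of $E_{\Gamma_j}[S\mid O,u,r]/J(\rho_j)$, where we condition only on $O$ for $j=0$. Then $\delta\rho_{j+1}E(\varphi^j)^2<1$. This is the inequality in (b) for $f^j=(\varphi^j,\varphi^j)$. $\square$

### The population recursion

For $b=(b_1,b_2)\in\mathbb R^{p\times2}$, let $(u,r)$ equal $X^\top b$ plus independent noise with the current covariance. The population version of a step is
$$\mathcal T_P(b)=E_P[Xf]-b\,E_P[\nabla f].$$
In a main step, $\hat\Lambda$ and $a_1$ are replaced by their population versions, the former written $\Lambda_b$, and $a_2=\kappa/\|E[X\varphi]-bE\nabla\varphi\|$.

**Lemma S5.** *There are $\gamma\in\mathbb R$ and $\epsilon>0$, independent of the dimension, such that under every $P\in\mathcal P_n(\epsilon)$ the population iterates satisfy $\|b_1-\beta\|\le2^{-t}$ after $t$ main steps. All denominators, and the eigenvalues of the matrices $\Gamma^+-\delta E[f^\top f]$, stay uniformly bounded away from zero.*

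*Proof.* *The truth is a fixed point.* Since $X$ is exactly Gaussian, Stein's identity shows that $m(u,r)$ contributes nothing to $\mathcal T_P$. Suppose $b_1=\beta$, with $b_2$ arbitrary. Because $\Gamma$ is diagonal, (3) shows that $\Lambda_b$ is the true cumulative baseline hazard. It also shows that the corrected scores for $g$, $\partial_rg$ and $g_1$ have mean zero given $X$. So the first column of $\mathcal T_P(b)$ equals $-a_1\beta\,E\partial_u\psi_{g,\Lambda_b}=\beta$.

*The derivative vanishes at the reference.* Let $P_0$ be the reference law with coefficient $\beta_0=\kappa\beta/\|\beta\|$. Stein's identity gives
$$\mathcal T_{P_0}(b)=\beta_0E[fS]\quad\text{for every }b. \tag{S8}$$
Near $b=(\beta_0,\beta_0)$, the second column is therefore exactly $\beta_0$. The first column is $\beta_0$ times a scalar function that is invariant under orthogonal maps fixing $\beta_0$. At $(\beta_0,\beta_0)$, its derivative in $b_1$ thus vanishes in all directions orthogonal to $\beta_0$.

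For the remaining direction, take $b_1=a\beta_0$ and write $\bar\omega(y)=E\omega(y+\sigma Z)$. Gaussian smoothing maps $u\,\omega(u)$ to $y\,\bar\omega(y)/(1+\sigma^2)$. Using (3),
$$
\frac d{da}\Big|_{a=1}E\psi_{g_1,\Lambda_b}=-\frac1{1+\sigma^2}\int\chi_1(t)\,E[R(t)e^\eta\bar\omega(\eta)]\operatorname{Var}_t(\eta)\,dt<0,
$$
where $\operatorname{Var}_t$ is taken under the law tilted by $R(t)e^\eta\bar\omega(\eta)$. So there is a unique $\gamma$ for which the first column has zero derivative in this direction too. This defines $\gamma$, which depends only on the scalar experiment.

*Perturbation.* Only times in a fixed interval $[0,\tau']$ with $\tau'<\tau$ enter the corrected scores. There $E[R(t)\tilde\omega(u)]$ is bounded below. The map $\mathcal T_P$ is built from expectations $E_P[k(O,u,r)]$ and $E_P[Xk(O,u,r)]$, where $k$ and its derivatives in $(u,r)$ are bounded. We regard $\Lambda_b$ as a measure with the total variation norm.

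Differentiating in $b$ along a unit vector $h$ inserts a factor $X^\top h$, whose moments do not depend on $p$. Hence the second derivatives of $\mathcal T_P$ near $(\beta_0,\beta_0)$ are bounded uniformly in $p$. The laws of one subject under $P$ and $P_0$ differ by $O(\epsilon)$ in total variation. By the Cauchy–Schwarz inequality, $\mathcal T_P-\mathcal T_{P_0}$ and its first derivative are $O(\sqrt\epsilon)$.

Choose a small $r_0\le1$, and then a small $\epsilon$. On the set $\max_j\|b_j-\beta\|\le r_0$, the first column of $\mathcal T_P$ has derivative in $b_1$ of norm at most $1/2$, and the second column lies within $O(\sqrt\epsilon)$ of $\beta$. So this set is invariant, and each main step at least halves $\|b_1-\beta\|$.

By (S8) and Lemma 4.1(b), the warm-up ends at $(\beta_0,\beta_0)$ under $P_0$. It therefore ends in the invariant set under $P$. The strict inequalities of Lemma 4.1 persist by the same continuity bounds. $\square$

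### Reduction to finitely many directions

State evolution does not apply directly, because $C$ may depend on all coordinates of $X$. The next lemma removes this obstacle by an increment argument like that of Frieze and Kannan (1999). Write $\Pi_U$ for the projection on a subspace $U$.

**Lemma S6.** *For each $P\in\mathcal P_n(\epsilon)$ and integer $k$, there is a subspace $U\ni\beta$ with $\dim U\le k^2+1$ and a coupling with $X'=\Pi_UX+W$, where $W\sim N(0,\Pi_{U^\perp})$ is independent of $(\Pi_UX,C,T)$, such that $e=X-X'$ satisfies*
$$E\|e\|^2\le2,\qquad\|E\,ee^\top\|_{op}\le5/k.$$

*Proof.* Let $\mathcal I(U)$ be the mutual information between $\Pi_UX$ and $C$. It is at most $\log\frac{1+\epsilon}{1-\epsilon}\le1$. Start from $U=\operatorname{span}(\beta)$. Add up to $k$ dimensions whenever this raises $\mathcal I$ by more than $1/k$. The process stops after at most $k$ additions.

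Let $A\succeq0$ be a matrix on $U^\perp$ with trace one, and let $U_1$ be spanned by its top $k$ eigenvectors. Apply Talagrand's inequality twice. First couple $\Pi_{U_1}X$ with a standard Gaussian vector, conditionally on $(\Pi_UX,C)$. Then couple the remaining coordinates, conditionally on $(\Pi_{U+U_1}X,C)$.

By the chain rule, $E\|\Pi_{U_1}e\|^2\le2/k$ and $E\|e\|^2\le2$. The other eigenvalues of $A$ are at most $1/k$, so $E\,e^\top Ae\le4/k$.

The matrices $E\,ee^\top$ arising from admissible couplings with $E\|e\|^2\le2$ form a bounded convex set. The minimax theorem, applied to its closure, gives one with operator norm at most $5/k$. Finally, generate $T$ from $X^\top\beta=X'^\top\beta$. $\square$

### Proof of Theorem 4.2

Fix $t$ and $k$, and take any $P_n\in\mathcal P_n(\epsilon)$. Apply Lemma S6 independently to each subject. The law of $(X',C,T)$ also lies in $\mathcal P_n(\epsilon)$, since its censoring density is the average of $q$ over $U^\perp$.

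**The algorithm on $X'$.** It suffices to argue along subsequences. We may assume that $\dim U=d$ is constant. In coordinates on $U$, we may also assume that $\beta$ converges and that the censoring density and $\lambda_0$ converge weak-$*$. The law of $(\Pi_UX,O)$ then converges, with all moments, to a $d$-dimensional law satisfying the conditions of the class.

The $U^\perp$ part of the design is a Gaussian matrix independent of $(\Pi_UX_i,O_i)_{i\le n}$. We claim that after each step:

- $\Pi_UB\to^pb$, the population iterate under the limiting law;
- $B^\top\Pi_{U^\perp}B$ converges to the target covariance;
- the empirical law of $(\Pi_UX_i,O_i,V_i)$ converges to its population version.

Suppose this holds before a main step. The numerator of $d\hat\Lambda$ converges weakly to a measure with bounded density. The denominator is monotone in time and converges at continuity points. So $\hat\Lambda\to^p\Lambda_b$ uniformly on $[0,\tau']$. By integration by parts, the corrected scores and their derivatives in $(u,r)$ converge uniformly, and hence $a_1$ converges. State evolution, applied to $\varphi$ with no added noise, gives the convergence of $a_2$.

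The design has norm $O_p(\sqrt n)$ and all the functions are Lipschitz. So we may replace $\hat\Lambda$, $a_1$, $a_2$, $\Pi_UB$ and the matrix square root by their limits. The $U^\perp$ part of (4) is then the recursion of Section S1, which gives the last two claims. The $U$ part is an empirical average and converges to $\mathcal T_P(b)$. The warm-up steps are the same argument with fixed functions, so the claim follows by induction.

Write $\hat\beta'^{\,t}$ for the output. By Lemma S5,
$$\|\Pi_U\hat\beta'^{\,t}-\beta\|\le2^{-t}+o_p(1),\qquad \|\Pi_{U^\perp}\hat\beta'^{\,t}\|\to^p\sigma.$$
The law of $\Pi_{U^\perp}\hat\beta'^{\,t}$ is invariant under rotations of $U^\perp$. So there is a coupling with
$$\|\hat\beta'^{\,t}-\beta-\sigma\mathbf Z/\sqrt p\|\le2^{-t}+o_p(1).$$

**Comparison of the two designs.** Write $\mathbf X-\mathbf X'=\mathbf E_1+\mathbf E_2$, where $\mathbf E_1$ keeps the rows with $\|e_i\|^2\le\sqrt n$. The mean squared Frobenius deviation of $\mathbf E_1^\top\mathbf E_1/n$ from its expectation is at most $2/\sqrt n$. Thus
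$$\|\mathbf E_1\|_{op}^2/n\le5/k+o_p(1).$$
The matrix $\mathbf E_2$ has $O_p(\sqrt n)$ nonzero rows and norm $O_p(\sqrt n)$. As $f$ is bounded, $\mathbf E_2$ changes $\mathbb P_n[Xf]$ by $o_p(1)$, and it directly affects only $o_p(n)$ of the $V_i$.

Run both algorithms with the same matrices $\Xi$, and measure their distance by
$$\|B-B'\|+\Big\{\frac1n\sum_i\min(1,\|V_i-V_i'\|^2)\Big\}^{1/2}.$$
By the uniform margins in Lemma S5, each step is Lipschitz in this distance near the run on $X'$, with a constant independent of $k$. Induction gives, for large $k$,
$$\|\hat\beta^t-\hat\beta'^{\,t}\|\le L_tk^{-1/2}+o_p(1).$$

Letting $k\to\infty$, we conclude that for each $t$,
$$
\limsup_{n\to\infty}\ \sup_{P\in\mathcal P_n(\epsilon)}\ \inf_{\text{couplings}}E\min\big\{1,\|\hat\beta^t-\beta-\sigma\mathbf Z/\sqrt p\|\big\}\le2^{-t}.
$$
Any sequence $t_n\to\infty$ that increases slowly enough now proves the theorem. $\square$
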